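\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{claim}[thm]{Claim}
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\nnz}{\mathrm{nnz}}
\renewcommand{\phi}{\varphi}

\title{A Dichotomy for Exact Gradient Computation\\ in Low-rank Multi-label Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank multi-label classifiers are trained by repeatedly evaluating the gradient of a loss that is summed over all pairs of a training point and a label. Yu, Jain, Kar and Dhillon avoided visiting every pair for the squared loss, and suggested that this cannot be done for a general loss. We determine which losses permit a polynomial saving in exact real arithmetic. Take $N$ points, $N$ fully observed labels with $O(N)$ positive entries, a fixed rank $k\ge2$, and a piecewise analytic loss. If the derivative of the loss on negative labels is piecewise rational, the gradient can be computed with $O(N^{2-\epsilon})$ operations and two multiplications by the feature matrix. Otherwise $\Omega(N^2/\log N)$ operations are necessary, even for identity features, and $\Omega(N^2)$ are necessary if some piece is transcendental. The lower bounds are unconditional. They allow free branching, free fixed linear maps, and arbitrary locally Lipschitz functions as instructions, each charged by its number of arguments. They also have a version for every pattern of missing labels. Our main tool is an independence theorem that needs no analyticity: a Lipschitz function that is rational on no interval, applied entrywise to matrices of rank two, leaves no multilinear relation among the entries.
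\end{abstract}

\section{Introduction}
Multi-label problems with hundreds of thousands of labels are often handled with a low-rank linear model. In the LEML framework of Yu, Jain, Kar and Dhillon \cite{YJKD}, each of $n$ training points and each of $L$ labels is mapped to $\R^k$, and a label is scored on a point by an inner product. When all labels are observed, the training objective has $nL$ terms. The data and the model are far smaller, because a typical point has few positive labels. For the Wikipedia data of \cite{YJKD}, $nL$ is about $2\cdot10^{11}$ and the number of positive entries is about $6\cdot10^{6}$.

Yu et al.\ give two procedures for the gradient. The first accepts any twice differentiable loss and spends $O(nLk)$ operations on a fully observed label matrix. The second accepts only the squared loss and, for fixed $k$, runs in time linear in the size of the data. Their large experiments use the second. They remark without proof that the cost of the first appears unavoidable for a general loss \cite[Section 3.2]{YJKD}. This leaves open how far the second procedure can be extended. An algorithm may be tailored to its loss, and the factors and their gradients consist of only $O((n+L)k)$ numbers, so there is no obvious reason why it must touch $nL$ pairs.

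We answer the question for exact computation at every fixed rank $k\ge2$. Let $n=L=N$, suppose there are $O(N)$ positive entries, and set aside the multiplications by the feature matrix. Among piecewise analytic losses, \emph{the gradient can be computed in $O(N^{2-\epsilon})$ operations for some $\epsilon>0$ if and only if the derivative of the loss on negative labels is piecewise rational}. Every other loss in the class needs $\Omega(N^2/\log N)$ operations. Thus, of the losses used in \cite{YJKD}, the logistic loss needs quadratic time and the squared hinge loss does not. The criterion also separates losses that look alike. Both $|b|-\log(1+|b|)$ and $\sqrt{1+b^2}$ are convex, twice differentiable smoothings of $|b|$, yet the first is easy and the second is hard.

The lower bound must cover losses about which we know only that their derivative is not rational. We therefore let the algorithm use any locally Lipschitz function as an instruction, including functions designed for the loss. Differentiating a short program produces a multilinear relation among the numbers $\phi(a_i^Th_j)$, where $\phi$ is the derivative of the loss and $a_i^Th_j$ are the scores. Our main technical result is that, for Lipschitz $\phi$ and $k\ge2$, such a relation forces $\phi$ to be rational on an interval. An arbitrary polynomial relation forces it to be algebraic on an interval. This gives a local form of the dichotomy for losses that are not analytic at all.

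\medskip
{\bf Related Work.}
The saving for the squared loss is also used for implicit feedback \cite{HKV}. It has been extended to a general loss on the positive entries \cite{YHDL}, and a related device handles the spherical family of losses \cite{VBB}. In all these methods the negative entries enter only through their sum and their sum of squares.

Lower bounds for similar sums over pairs are mostly conditional on the Strong Exponential Time Hypothesis. They include bounds for gradients in empirical risk minimization \cite{BIS}, classifications of kernels \cite{ACSS}, and bounds for attention \cite{GHSXY}. These results apply to approximate computation, but their near-quadratic bounds need a dimension that grows with $N$. Saha et al.\ \cite{SXYY} prove an unconditional bound for transformers of embedding dimension $\Omega(N)$, in circuits with exponential and logarithm gates; see \cite{Machines} for an extension to branching machines. Our bounds hold at rank two and are not tied to a particular function or instruction set.

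The closest predecessor that we know is the theorem of Shamos and Yuval \cite{SY}, developed by Pippenger \cite{Pip}, that the mean distance among $N$ points in the plane needs $\Omega(N^2)$ square roots. It counts branches of algebraic functions, and so depends on the instruction set. Our counting step is instead the dimension argument of Shoup and Smolensky \cite{SS} for linear circuits (see also \cite[Chapter 9]{BCS} and \cite{Lok}), applied to the linearized computation graph \cite{Bau}. For particular functions, such as the exponential or a square root, the independence needed by that argument is classical. What is new here is its proof for all Lipschitz functions that are nowhere rational, and the resulting classification. The proof extracts a local group action from an algebraic coincidence, an idea familiar from the theory of addition theorems and from Elekes and Szab\'o \cite{ES}. Our algorithm combines known tools. It evaluates polynomials in batches by matrix multiplication \cite{NZ,Wil}, on top of a geometric decomposition as in \cite{MA}.

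\medskip
{\bf Paper Organization.}
Section~\ref{sec:form} defines the problem and the model, and states the dichotomy. Section~\ref{sec:alg} gives the algorithm and Section~\ref{sec:lb} gives the lower bounds. Section~\ref{sec:concl} concludes. The lower bounds are proved in the appendices.

\section{Problem Formulation}\label{sec:form}
Let $X\in\R^{n\times d}$ be the feature matrix, $Y\in\{0,1\}^{n\times L}$ the label matrix, and $\Omega\subseteq[n]\times[L]$ the set of observed entries. The objective of \cite{YJKD} is
\[
J(W,H)=\sum_{(i,j)\in\Omega}\ell(Y_{ij},a_i^Th_j)+\frac\lambda2\left(\|W\|_F^2+\|H\|_F^2\right),
\]
where $W\in\R^{d\times k}$, $H\in\R^{L\times k}$, and $a_i^T,h_j^T$ are the rows of $A=XW$ and of $H$. Write $\phi_y(b)=\frac{\partial}{\partial b}\ell(y,b)$ and $\phi_{ij}=\phi_{Y_{ij}}$. Then $\nabla_WJ=X^TG+\lambda W$, where $G=G(A,H)\in\R^{n\times k}$ has rows
\begin{equation}\label{eq:G}
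G_i=\sum_{j:(i,j)\in\Omega}\phi_{ij}(a_i^Th_j)\,h_j .
\end{equation}
Everything except $G$ takes $O((\nnz(X)+n+d)k)$ operations, so we study the map $(A,H)\mapsto G$. The gradient in $H$ has the same form with points and labels exchanged.

\emph{Throughout, we assume that $\phi_0$ and $\phi_1$ are locally Lipschitz outside a finite set of exceptional points.} At those points they may be given any value. This covers all $C^2$ losses, as well as the hinge and squared hinge losses. A function is \emph{piecewise analytic} (\emph{piecewise rational}) if finitely many points cut $\R$ into open intervals on each of which it is real analytic (a ratio of real polynomials). It is \emph{algebraic} on an interval if $Q(b,\phi(b))=0$ there for some nonzero real polynomial $Q$. Intervals and open sets are always nonempty, and intervals are open unless shown otherwise.

\subsection{Model of Computation}
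Our algorithm runs on a real RAM with arithmetic operations, comparisons and calls to $\phi_1$. Our lower bounds hold in the following stronger model.

A \emph{circuit} is a finite sequence of gates. Each gate applies a locally Lipschitz real function, defined on an open subset of some $\R^q$, to $q$ values taken from the inputs and the earlier gates. These are its $q$ \emph{wires}. Some values are designated as outputs. The \emph{cost} of a circuit is the number of wires that enter gates whose function is not affine. A \emph{program} is a countable family of circuits, together with an arbitrary rule that assigns a circuit to each input. Its cost at an input is the cost of the assigned circuit. It \emph{computes} a map on a set $O$ if, at each point of $O$, the assigned circuit is defined and returns the correct value. A program may depend on $\ell$, $Y$, $\Omega$ and the dimensions.

Consider a real RAM with real constants, rounding to integers, and any library of locally Lipschitz functions of one or two arguments. It has countably many execution paths, and each path is a circuit. A run of $T$ steps has cost at most $2T$.

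\begin{claim}\label{cl:baire}
Suppose a map is continuous on a dense open set, and a program computes it on an open set $O$ with cost at most $s$. Then one circuit of cost at most $s$ computes it on an open subset of $O$.
\end{claim}
\begin{proof}
Shrink $O$ so that the map is continuous on it. By Baire's theorem, the inputs assigned to some circuit are dense in an open set $O'\subseteq O$. The domain of this circuit is open and contains those inputs. By continuity, the circuit is correct on the intersection of its domain with $O'$.
\end{proof}

The next claim transfers lower bounds from $G$ to the gradient $\nabla_WJ$.

\begin{claim}\label{cl:transfer}
Suppose a program computes $\nabla_WJ$ on all inputs with cost at most $s$. Then every open set of pairs $(A,H)$ has an open subset on which a circuit computes the first column of $G$
\begin{enumerate}
\item[(a)] with cost at most $s$, if $X$ is a fixed matrix of rank $n$;
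\item[(b)] with cost at most $5s$, if $X$ is part of the input, $d>k$, and every non-affine gate has at most two arguments and locally Lipschitz partial derivatives.
\end{enumerate}
\end{claim}
\begin{proof}
(a) Let $XX^+=I$ and put $W=X^+A$. Then $G=(X^+)^T(\nabla_WJ-\lambda W)$. These fixed linear maps are free, and Claim~\ref{cl:baire} applies.

(b) Let $W$ consist of $I_k$ followed by zero rows, and let $X=[A\ \ v\ \ 0]$ with $v\in\R^n$. Entry $(k+1,1)$ of $\nabla_WJ$ is $\sum_iv_iG_{i1}$. Claim~\ref{cl:baire} gives a circuit for this function on an open set of triples $(A,H,v)$. Its gradient in $v$ is the first column of $G$. Reverse mode differentiation \cite{BS} adds one partial derivative gate and one product gate for each charged wire, and otherwise only affine gates. The new cost is at most $5s$. Finally, fix $v$.
\end{proof}

\subsection{The Dichotomy}
Put $\epsilon_k=1/(2(6k+1)(k+1))$.

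\begin{thm}\label{thm:main}
Fix $k\ge2$ and the loss. For each $N$, let $Y$ be a fully observed $N\times N$ label matrix with $\nnz(Y)=O(N)$.
\begin{enumerate}
\item[(a)] Suppose $\phi_0$ is piecewise analytic. If it is piecewise rational, a real RAM computes $G$ on all inputs in $O(N^{2-\epsilon_k})$ operations. If not, every program that computes $G$ on all inputs has worst-case cost $\Omega(N^2/\log N)$. If some piece of $\phi_0$ is not algebraic, this cost is at least $N^2-\nnz(Y)$.
\item[(b)] Drop the assumption of analyticity. If $\phi_0$ is rational on some interval, a real RAM computes $G$ on some open set of inputs in $O(N^{2-\epsilon_k})$ operations. If not, every program that computes $G$ on an open set has worst-case cost $\Omega(N^2/\log N)$ on that set.
\end{enumerate}
\end{thm}

The proof is in Section~\ref{sec:lb}, and Table~\ref{tab} lists examples. The last two derivatives in the table are analytic, positive, and decay faster than any power as $b\to-\infty$, so they are algebraic on no interval.

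\begin{table}[h]
\centering
\caption{Cost of computing $G$ exactly in the setting of Theorem~\ref{thm:main}. A call to $\phi_0$ or $\phi_1$ counts as one operation, and $\Phi$ is the standard normal distribution function.}\label{tab}
\smallskip
\begin{tabular}{llll}
Loss & $\ell(0,b)$ & $\phi_0(b)$ & Cost\\ \hline
Squared & $b^2/2$ & $b$ & $O(N)$ \cite{YJKD}\\
Squared hinge & $\max(0,1+b)^2$ & $2\max(0,1+b)$ & $O(N^{2-\epsilon_k})$\\
Fair & $|b|-\log(1+|b|)$ & $b/(1+|b|)$ & $O(N^{2-\epsilon_k})$\\
Cauchy & $\log(1+b^2)$ & $2b/(1+b^2)$ & $O(N^{2-\epsilon_k})$\\ \hline
Pseudo-Huber & $\sqrt{1+b^2}$ & $b/\sqrt{1+b^2}$ & $\Omega(N^2/\log N)$\\
Logistic & $\log(1+e^b)$ & $1/(1+e^{-b})$ & $\Theta(N^2)$\\
Probit & $-\log\Phi(-b)$ & $\Phi'(b)/\Phi(-b)$ & $\Theta(N^2)$
\end{tabular}
\end{table}

\section{Algorithms}\label{sec:alg}
We use two published results.
\begin{itemize}
\item \emph{Point location} \cite{Cha}. For fixed $k$, an arrangement of $m$ hyperplanes in $\R^k$ has $O(m^k)$ faces. After $O(m^k)$ preprocessing operations, the face containing a query point can be found in $O(\log m)$ operations.
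\item \emph{Rectangular matrix multiplication} \cite{Cop,Wil}. The product of an $m\times m'$ matrix and an $m'\times m$ matrix with $m'\le m^{0.17}$ takes $m^{2+o(1)}$ arithmetic operations.
\end{itemize}

\begin{thm}\label{thm:alg}
Fix $k$ and a loss for which $\phi_0$ is piecewise rational. If $Y$ is fully observed, then $G$ can be computed exactly with $O\big(nL\min(n,L)^{-\epsilon_k}+\nnz(Y)\big)$ operations, of which $\nnz(Y)$ are calls to $\phi_1$.
\end{thm}
\begin{proof}
First treat every label as negative, and then correct the $\nnz(Y)$ positive terms of \eqref{eq:G} one at a time. It therefore suffices to compute, for $k$ choices of weights $c\in\R^L$, the sums
\begin{equation}\label{eq:sums}
\sum_{j=1}^Lc_j\,\phi_0(a_i^Th_j),\qquad i=1,\dots,n .
\end{equation}
Let $w=\lfloor\min(n,L)^{2\epsilon_k}\rfloor$ and $m=w^{6k}$, so that $(mw)^{k+1}\le\min(n,L)$. We may assume that $w$ exceeds a large constant, since otherwise direct summation meets the bound. Regard each breakpoint of $\phi_0$ as a piece on which $\phi_0$ is constant, and write every piece in lowest terms. Split the labels into $O(L/(mw))$ blocks of at most $mw$ labels, and handle each block as follows.

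\smallskip
{\bf Grouping the points.} Form the $O(mw)$ hyperplanes $\{a:a^Th_j=b\}$, where $j$ is in the block, $h_j\neq0$, and $b$ is a breakpoint. Locate every $a_i$ in their arrangement, using $O(n\log m)$ operations in all. Split the points in each face into batches of at most $m$ points. The number of batches is at most $n/m+O((mw)^k)=O(n/m)$. Within a batch, each label $j$ uses one piece of $\phi_0$. These pieces are found from one point of the batch in $O(mw)$ operations.

\smallskip
{\bf Evaluating a batch.} Split the block into at most $m$ groups of at most $w$ labels. On the batch, the contribution of a group to \eqref{eq:sums} is a ratio of two polynomials in $a$ of degree $O(w)$. The denominator is the product of the individual denominators, and does not vanish on the batch. Each polynomial has $O(w^k)$ coefficients. Adding one fraction at a time, we find them for all groups in $O(mw^{k+1})=O(m^2)$ operations. Next evaluate the $O(w^k)$ monomials at every point of the batch. Since $m^{0.17}=w^{1.02k}$, two rectangular matrix products give all numerators and denominators at all points in $m^{2+o(1)}=O(m^2\sqrt w)$ operations. The divisions and additions take $O(m^2)$ more.

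\smallskip
A block thus costs $O(nm\sqrt w)$, and all blocks together cost $O(nL/\sqrt w)$.
\end{proof}

{\bf Remark on Hessian-vector products.} The Hessian-vector product of \cite{YJKD} can be formed from the matrices $\sum_j\phi_{ij}'(a_i^Th_j)h_jh_j^T$. When $\phi_0$ is piecewise rational, so is $\phi_0'$. Hence $k^2$ sums of the form \eqref{eq:sums} give the same bound, with calls to $\phi_1'$ in place of $\phi_1$.

\medskip
{\bf Remark on the exponent.} The algorithm serves to locate the boundary between easy and hard losses, and we do not claim that it is practical. Subclasses can be handled faster. If $\phi_0$ is a polynomial, expansion into monomials computes \eqref{eq:sums} in $O(n+L)$ operations. If it is piecewise polynomial, one can use halfspace range searching as in \cite{GHSXY}.

\section{Lower Bounds}\label{sec:lb}
In this section $Y$ and $\Omega$ are arbitrary. Write $\xi=(A,H)$, and let $O$ be an open set of inputs. Call a pair $(i,j)\in\Omega$ \emph{irrational on $O$} if $\phi_{ij}$ is rational on no interval contained in $\{a_i^Th_j:\xi\in O\}$. Call it \emph{transcendental on $O$} if $\phi_{ij}$ is algebraic on no such interval. Both properties pass to open subsets of $O$.

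\begin{thm}\label{thm:lb}
Let $k\ge2$. Suppose $M\ge1$ pairs are irrational on $O$, and $M'$ pairs are transcendental on $O$. Then every program that computes $G$ on $O$, or only its first column, has cost at least
\[
\max\left\{\frac{M}{\log_2(M+1)},\ M'\right\}
\]
at some input in $O$. If $\phi_0$ and $\phi_1$ are piecewise analytic, this holds at almost every input in $O$.
\end{thm}

For the logistic loss the bound is $|\Omega|$, for every pattern of missing labels. So the term $|\Omega|k$ in the running time of \cite[Algorithm 1]{YJKD} is optimal for fixed $k\ge2$. By Claim~\ref{cl:transfer}, the bounds apply to $\nabla_WJ$ for every fixed $X$ of rank $n$, such as the identity or a nonsingular kernel matrix. For smooth gates with two arguments they also apply, up to a factor of five, whenever $X$ is an input and $d>k$.

Theorem~\ref{thm:lb} rests on the following result. For $\Gamma\subseteq\Omega$, let $\phi_\Gamma(\xi)=(\phi_{ij}(a_i^Th_j))_{(i,j)\in\Gamma}$.

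\begin{thm}\label{thm:ind}
Let $k\ge2$, and let $P(\xi,z)$ be a nonzero real polynomial, where $z=(z_{ij})_{(i,j)\in\Gamma}$. Suppose that either
\begin{enumerate}
\item[(a)] every pair in $\Gamma$ is irrational on $O$, and $P$ has degree at most one in each $z_{ij}$; or
\item[(b)] every pair in $\Gamma$ is transcendental on $O$.
\end{enumerate}
Then $P(\xi,\phi_\Gamma(\xi))$ does not vanish identically on any open subset of $O$.
\end{thm}

Both theorems are proved in Appendix~\ref{app:exact}. The reason behind Theorem~\ref{thm:ind} is the following. If only $a_i$ and $h_j$ move, then $a_i^Th_j$ is the only score that depends on both. A relation therefore expresses $\phi_{ij}(\alpha t+\beta)$ algebraically through finitely many functions of $t$ and finitely many functions of $(\alpha,\beta)$. The exponential has such an expression for translations alone, and the logarithm has one for dilations alone. We show that only algebraic functions have one for both together. Rank two is what lets $\alpha$ and $\beta$ vary independently.

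\begin{proof}[Proof of Theorem~\ref{thm:main}]
For an interval $I$, let $O_I$ be the set of inputs whose scores all lie in $I$. It is open, and it is nonempty because we may take all $a_i$ equal and all $h_j$ equal.

(a) The upper bound is Theorem~\ref{thm:alg}. Suppose $\phi_0$ is analytic but not rational on $I$. By the identity theorem it is rational on no subinterval, so all $N^2-\nnz(Y)$ negative pairs are irrational on $O_I$. Likewise, they are transcendental on $O_I$ if $\phi_0$ is not algebraic on $I$. Now apply Theorem~\ref{thm:lb}.

(b) If $\phi_0$ is rational on $I$, replace it by zero outside $I$ and apply Theorem~\ref{thm:alg}. The result is correct on $O_I$. Otherwise every negative pair is irrational on every open set, and Theorem~\ref{thm:lb} applies.
\end{proof}

For the usual instruction set, the bound $M/\log_2(M+1)$ survives a sufficiently small error. A \emph{computation tree} is a program with two-way comparisons and the operations $+,-,\times,/,\exp,\log$, applied to inputs, earlier results and arbitrary real constants. Its depth is the largest number of steps on a path.

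\begin{thm}\label{thm:approx}
Let $k\ge2$, and suppose $M\ge1$ pairs are irrational on $O$. There is $\eta>0$, depending on $\ell$, $Y$, $\Omega$, $O$ and the dimensions, such that every computation tree that computes $G$ on $O$ with entrywise error at most $\eta$ has depth at least $M/(2\log_2(M+1))$.
\end{thm}

The proof is in Appendix~\ref{app:approx}. It gives no estimate of $\eta$. The theorem excludes a subquadratic operation count that is independent of the accuracy. It does not exclude fast methods at moderate accuracy, such as replacing $\phi_0$ by a polynomial when the scores are bounded.

\medskip
{\bf Remark on tightness.} A factor $k$ cannot be added to Theorem~\ref{thm:lb}. For $n=L=N$ and $k\le N^{0.32}$, two rectangular matrix products \cite{VXXZ} and $N^2$ calls to $\phi_0,\phi_1$ compute $G$ in $N^{2+o(1)}$ operations. For the hard losses of Theorem~\ref{thm:main}, the exponent is therefore exactly two throughout this range of ranks.

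The condition $k\ge2$ is necessary. The loss $\frac23|b|^{3/2}$ has $\phi_0(ah)=\phi_0(a)\phi_0(h)$, so at rank one the sums \eqref{eq:sums} take linear time. Some regularity of the gates is also necessary. With an injection $\R^2\to\R$ and arbitrary functions of one argument, every map from $(A,H)$ to $\R^{n\times k}$ has cost $O((n+L)k)$.

\section{Conclusion}\label{sec:concl}
We have found how far the exact fast gradient of LEML can be extended. For piecewise analytic losses, sparse positive labels and fixed rank at least two, a polynomial saving is possible precisely when the derivative on negative labels is piecewise rational. Three questions remain. We do not know whether the logarithmic factor can be removed for algebraic derivatives such as that of the pseudo-Huber loss. We do not know the best exponent for piecewise rational derivatives. Finally, we have not determined the accuracy at which the lower bound takes effect.

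\appendix
\section{Analyzing Exact Programs}\label{app:exact}
We prove Theorems~\ref{thm:lb} and \ref{thm:ind} in four steps.
\begin{enumerate}
\item Step 1 turns a cheap circuit into a polynomial relation, and so reduces Theorem~\ref{thm:lb} to Theorem~\ref{thm:ind}.
\item Step 2 turns a relation into a functional equation for a single $\phi_{ij}$.
\item Step 3 shows that a solution of this equation is algebraic on an interval.
\item Step 4 shows that the solution is rational on an interval if the relation was multilinear.
\end{enumerate}
Let $\Reg$ be the set of inputs at which no score is an exceptional point and $a_{i2}\ne0$ for all $i$. This set is open and has full measure. Both $G$ and $\phi_\Gamma$ are locally Lipschitz on it. We replace $O$ by $O\cap\Reg$ throughout.

\subsection{Step 1: From a Circuit to a Polynomial Relation}
For a map $f=(f_1,\dots,f_n)$ that is differentiable at $\xi\in\Reg$, define
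\[
z_{ij}[f]=\frac{\partial f_i}{\partial h_{j1}}-\frac{a_{i1}}{a_{i2}}\,\frac{\partial f_i}{\partial h_{j2}},
\qquad z_\Gamma[f]=(z_{ij}[f])_{(i,j)\in\Gamma}.
\]
Thus $z_{ij}[f]$ is the derivative of $f_i$ when $h_j$ moves in the direction $(1,-a_{i1}/a_{i2},0,\dots,0)$. This motion does not change $a_i^Th_j$. Writing $G^1$ for the first column of $G$, we get from \eqref{eq:G} that
\begin{equation}\label{eq:extract}
z_\Gamma[G^1](\xi)=\phi_\Gamma(\xi)\qquad\text{for almost every }\xi .
\end{equation}

\begin{lemma}\label{lem:lin}
Let a circuit of cost $s$ have output $f$, and let $|\Gamma|=m$. If $s<m$, there is a nonzero polynomial $P$ such that $P(\xi,z_\Gamma[f](\xi))=0$ at almost every $\xi$ in the domain of the circuit. If $(m+1)^s<2^m$, then $P$ can be taken of degree at most one in each $z_{ij}$. The polynomial depends only on $\Gamma$, the wiring, and the coefficients of the affine gates.
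\end{lemma}
\begin{proof}
Every value in the circuit is a locally Lipschitz function of $\xi$. By Rademacher's theorem, all these values are differentiable at almost every $\xi$. Fix such a point in $\Reg$, and consider a gate $v=\psi(v_1,\dots,v_q)$. The function $\psi$ need not be differentiable at the relevant point, but a weak chain rule holds (compare \cite{ADM}). If a direction $\zeta$ is annihilated by $dv_1,\dots,dv_q$, then
\[
|v(\xi+\tau\zeta)-v(\xi)|\le C\sum_l|v_l(\xi+\tau\zeta)-v_l(\xi)|=o(\tau),
\]
so $\zeta$ is annihilated by $dv$. Hence $dv=\sum_l\pi_l\,dv_l$ for some real numbers $\pi_l$.

Label the wires with these numbers, using the fixed coefficients at affine gates. Each partial derivative of an output is then a sum, over paths in the circuit, of the product of the labels on the path. A path uses each wire at most once. Therefore
\[
z_{ij}[f](\xi)=Q_{ij}(\xi,\pi),
\]
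where $\pi\in\R^s$ lists the labels of the charged wires. Here $Q_{ij}$ is a fixed polynomial of degree at most one in each coordinate of $\pi$. Its coefficients lie in the field $\R(\xi)$ of rational functions and have denominator $a_{i2}$.

If $s<m$, the $m$ polynomials $Q_{ij}$ in $s$ variables are algebraically dependent over $\R(\xi)$. Moreover, the $2^m$ products $\prod_{(i,j)\in S}Q_{ij}$ with $S\subseteq\Gamma$ have degree at most $m$ in each variable. They lie in a space of dimension $(m+1)^s$ over $\R(\xi)$, so they are linearly dependent if $(m+1)^s<2^m$. In both cases, clearing denominators gives $P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}, given Theorem~\ref{thm:ind}]
Consider a circuit whose cost $s$ is below the stated bound. If $s<M'$, let $\Gamma$ be the set of transcendental pairs. Otherwise $(M+1)^s<2^M$, and we let $\Gamma$ be the set of irrational pairs. Take $P$ from Lemma~\ref{lem:lin}, multilinear in $z$ in the second case. By Theorem~\ref{thm:ind}, the relatively closed set
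\[
Z=\{\xi\in O:P(\xi,\phi_\Gamma(\xi))=0\}
\]
has empty interior.

Let $E\subseteq O$ be the Borel set on which the circuit is defined and returns $G^1$. Two locally Lipschitz maps have the same derivative almost everywhere on the set where they agree. So Lemma~\ref{lem:lin} and \eqref{eq:extract} show that $E\setminus Z$ is null. It follows that $E$ contains no open set. Together with Claim~\ref{cl:baire}, this proves the first assertion.

In the piecewise analytic case, count the breakpoints among the exceptional points. Then $P(\xi,\phi_\Gamma(\xi))$ is analytic on $O$, and is not identically zero on any component. So $Z$, and hence $E$, is null. A program has only countably many circuits, which proves the second assertion.
\end{proof}

\subsection{Step 2: From a Relation to a Functional Equation}
A \emph{Nash function} on an open box is a real analytic function $f$ that satisfies $Q(x,f(x))=0$ for a nonzero real polynomial $Q$. Locally, Nash functions are closed under arithmetic, composition and differentiation, and the inverse and implicit function theorems hold for them \cite[Sections 2.9 and 8.1]{BCR}. We need two further facts.
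\begin{itemize}
\item[(N1)] If $f\not\equiv0$, then the zeros of $f$ lie in the zero set of a nonzero polynomial. Indeed, we may divide $Q$ by powers of its last variable until $Q(x,0)\not\equiv0$.
\item[(N2)] If $f(x,c)$ satisfies an equation of degree $D$, then for every $c_0$ the function $f(\cdot,c_0)$ satisfies a nonzero equation of degree at most $D$. To see this, restrict $Q$ to a line $c=c_0+\tau e$ on which it is not the zero polynomial, divide by the largest possible power of $\tau$, and let $\tau\to0$.
\end{itemize}

Suppose Theorem~\ref{thm:ind} fails. Among all polynomials of the allowed kind that give a vanishing function on some open set $O'\subseteq O$, choose $P\ne0$ of least total degree in $z$. This degree is positive, so some variable $z_{ij}$ occurs in $P$. The polynomial $\partial P/\partial z_{ij}$ is nonzero, is of the allowed kind, and has smaller degree. Hence it is nonzero at $(\xi^0,\phi_\Gamma(\xi^0))$ for some $\xi^0\in O'$.

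Since $\xi^0\in\Reg$, we have $a_i^0\ne0$. Since $k\ge2$, there is a vector $e$ linearly independent of $a_i^0$. Choose an affine map $h:\R^2\to\R^k$ whose image contains $h_j^0$, such that $e^Th(\alpha,\beta)=\alpha$ and $(a_i^0)^Th(\alpha,\beta)=\beta$. Put
\[
a_i=a_i^0+te,\qquad h_j=h(\alpha,\beta),
\]
and keep all other rows of $A$ and $H$ as in $\xi^0$. Then $a_i^Th_j=\alpha t+\beta$. We identify $(\alpha,\beta)$ with the affine map $g(t)=\alpha t+\beta$.

Near $\xi^0$, every argument of $P$ other than $z_{ij}$ is a Lipschitz function of $t$ alone or of $g$ alone. Solve $P=0$ for $z_{ij}$ by the implicit function theorem, and write $\phi=\phi_{ij}$. We obtain
\begin{equation}\label{eq:fe}
\phi(g(t))=\Theta\big(t,p(t),q(g)\big)\qquad\text{for all }t\in I,\ g\in U .
\end{equation}
Here $I$ is an interval and $U$ is an open set of affine maps, which we shrink so that all slopes are nonzero. The map $p:I\to\R^r$ is continuous and $q:U\to\R^{r'}$ is Lipschitz. The function $\Theta$ is Nash on a product $B\times B'$ of open boxes, where $B$ contains the graph of $p$ and $B'$ contains the range of $q$. Every $g(t)$ is a value of the score $a_i^Th_j$ on $O$. In case (a) of Theorem~\ref{thm:ind}, $\Theta$ is moreover a ratio of polynomials whose denominator does not vanish.

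Lemma~\ref{lem:alg} below now contradicts the assumption of case (b), and Lemma~\ref{lem:rat} contradicts that of case (a). These two lemmas therefore complete the proof of Theorem~\ref{thm:ind}.

\subsection{Step 3: Solutions of the Equation Are Algebraic}
\begin{lemma}\label{lem:alg}
If \eqref{eq:fe} holds, then $\phi$ is Nash on $g(I')$ for some $g\in U$ and some interval $I'\subseteq I$.
\end{lemma}
\begin{proof}
Among all representations \eqref{eq:fe} on subintervals of $I$ and open subsets of $U$, choose one with $r$ least. If $r=0$, fix $g$ and we are done. We assume $r\ge1$ and derive a contradiction. Points of $B$ are written $(t,u)$ with $u\in\R^r$.

\smallskip
{\bf The graph of $p$ satisfies no equation.} We first show that
\begin{equation}\label{eq:dense}
\text{a Nash function on a box that vanishes on an arc of the graph of $p$ is identically zero.}
\end{equation}
Otherwise, by (N1), some nonzero polynomial $Q(t,u)$ vanishes on an arc. Take one of least degree. It involves some variable $u_l$, and $\partial Q/\partial u_l$ is nonzero at some point of the arc. Near this point, the implicit function theorem expresses $p_l(t)$ as a Nash function of $t$ and the other coordinates of $p(t)$. Substitution in \eqref{eq:fe} lowers $r$, which is impossible.

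\smallskip
{\bf Recovering $p$ from $\phi$.} Put $\theta_g(t,u)=\Theta(t,u,q(g))$. Let $m$ be the largest number for which there are $g_1,\dots,g_m\in U$ such that $\nabla_u\theta_{g_1},\dots,\nabla_u\theta_{g_m}$ are linearly independent at some point of $B$. Applying \eqref{eq:dense} to a minor, we may take this point to be $(t_0,p(t_0))$.

Suppose $m<r$. Complete $t,\theta_{g_1},\dots,\theta_{g_m}$ to local Nash coordinates by adding $r-m$ coordinates of $u$. By the maximality of $m$, no $\theta_g$ depends on the added coordinates. Freezing them gives a representation \eqref{eq:fe} near $t_0$ in which $p(t)$ is replaced by $(\theta_{g_l}(t,p(t)))_{l\le m}$. This lowers $r$. Hence $m=r$.

The Lipschitz map $q$ is differentiable almost everywhere, and independence of the gradients is an open condition on $g_1,\dots,g_r$. So we may assume that $q$ is differentiable at each $g_l$. After translating the variable $t$, we may also assume $t_0=0$. The inverse function theorem gives a Nash map $\Lambda$ with
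\[
\Lambda\big(t,\theta_{g_1}(t,u),\dots,\theta_{g_r}(t,u)\big)=u
\]
near $(0,p(0))$. In particular, $p(t)=\Lambda\big(t,\phi(g_1(t)),\dots,\phi(g_r(t))\big)$ for small $t$.

Replace $t$ by $\gamma(t)$, where $\gamma$ is an affine map near the identity, and apply \eqref{eq:fe} to each $g_l\circ\gamma$. For small $t$ this gives
\begin{equation}\label{eq:action}
p(\gamma(t))=\Psi\big(t,p(t),c(\gamma)\big),
\end{equation}
where
\begin{align*}
c(\gamma)&=\big(\gamma,\,q(g_1\circ\gamma),\dots,q(g_r\circ\gamma)\big),\\
\Psi(t,u,\gamma,q_1,\dots,q_r)&=\Lambda\big(\gamma(t),\Theta(t,u,q_1),\dots,\Theta(t,u,q_r)\big).
\end{align*}
The map $\Psi$ is Nash, and $\Psi(t,u,c(\mathrm{id}))=u$. The map $c$ is Lipschitz near the identity and differentiable at the identity.

\smallskip
{\bf Translations give a differential equation.} Take $\gamma(t)=t+\tau$ in \eqref{eq:action}, and differentiate at $\tau=0$. For all small $t$ we get
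\[
p'(t)=F(t,p(t)),
\]
where $F$ is Nash near $(0,p(0))$. Let $S_\alpha(t,u)$ be the solution of
\begin{equation}\label{eq:flow}
\frac{\partial S_\alpha}{\partial\alpha}=t\,F(\alpha t,S_\alpha),\qquad S_1=u .
\end{equation}
At $t=0$ this solution is constant in $\alpha$. Hence, on a small box $B_1$ around $(0,p(0))$, it exists for all $\alpha\in[-1,2]$ and is analytic in $(\alpha,t,u)$. By uniqueness of solutions, for small $t$ and all $\alpha\in[-1,2]$,
\begin{equation}\label{eq:S}
S_\alpha(t,p(t))=p(\alpha t),\qquad S_\alpha(0,u)=u .
\end{equation}

\smallskip
{\bf Dilations make the flow algebraic.} Let $\gamma_\alpha(t)=\alpha t$ and $\Psi_\alpha(t,u)=\Psi(t,u,c(\gamma_\alpha))$. Shrink $B_1$ and choose $\delta>0$ so that $\Psi_\alpha$ and $F(\alpha t,\Psi_\alpha)$ are defined on $B_1$ for $|\alpha-1|<\delta$. The Lipschitz curve $\alpha\mapsto c(\gamma_\alpha)$ is differentiable at almost every such $\alpha$. At each of these values, the map
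\[
(t,u)\mapsto\frac{\partial\Psi_\alpha}{\partial\alpha}(t,u)-t\,F\big(\alpha t,\Psi_\alpha(t,u)\big)
\]
is Nash on $B_1$. It vanishes on an arc of the graph of $p$, because $\Psi_\alpha(t,p(t))=p(\alpha t)$ by \eqref{eq:action}. By \eqref{eq:dense} it vanishes on all of $B_1$. So for each $(t,u)\in B_1$, the Lipschitz function $\alpha\mapsto\Psi_\alpha(t,u)$ satisfies the integral form of \eqref{eq:flow}. Therefore $S_\alpha=\Psi_\alpha$ on $B_1$ for $|\alpha-1|<\delta$.

\smallskip
{\bf Contracting to a point.} Let $\sigma_\alpha$ be the first coordinate of $S_\alpha$. By (N2), there is $D$ such that $\sigma_\alpha$ satisfies a nonzero polynomial equation of degree at most $D$ whenever $|\alpha-1|<\delta$. Let $\mu_1,\dots,\mu_K$ be the monomials of degree at most $D$ in $r+2$ variables. Such an equation exists exactly when the functions $\mu_l(t,u,\sigma_\alpha(t,u))$ are linearly dependent on $B_1$, that is, when
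\[
\det\big[\mu_l\big(x_\nu,\sigma_\alpha(x_\nu)\big)\big]_{l,\nu=1}^K=0\qquad\text{for all }x_1,\dots,x_K\in B_1 .
\]
Each of these determinants is analytic in $\alpha\in(-1,2)$ and vanishes near $\alpha=1$. So it vanishes at $\alpha=0$, and $\sigma_0$ is Nash. By \eqref{eq:S}, the Nash function $\sigma_0(t,u)-p_1(0)$ vanishes on an arc of the graph of $p$, but equals $u_1-p_1(0)$ at $t=0$. This contradicts \eqref{eq:dense}.
\end{proof}

\subsection{Step 4: Multilinear Relations Force Rationality}
\begin{lemma}\label{lem:rat}
Suppose \eqref{eq:fe} holds with $\Theta=P_1/P_2$, where $P_1,P_2$ are polynomials and $P_2$ does not vanish on $B\times B'$. Then $\phi$ is rational on $g(I')$ for some $g\in U$ and some interval $I'\subseteq I$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:alg}, we may shrink $I$ and $U$ so that all values $g(t)$ lie in one interval on which $\phi$ is Nash. Suppose $\phi$ is not rational there. Then $\C(t,\phi)$ is a proper finite extension of $\C(t)$. Since $\C$ is simply connected, the finite set $Z\subset\C$ of points over which this extension ramifies is nonempty.

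For any $m$, choose $g_1,\dots,g_m\in U$ with a common slope, such that the sets $g_l^{-1}(Z)$ are pairwise disjoint. Put $f_l=\phi\circ g_l$, an analytic function on $I$. The finite branch points of $\C(t,f_l)$ are exactly $g_l^{-1}(Z)$. A compositum of extensions unramified over a point is unramified over that point. Hence
\[
f_l\notin\C(t,f_1,\dots,f_{l-1})\qquad\text{for every }l .
\]
It follows by induction that the $2^m$ products $\prod_{l\in S}f_l$, $S\subseteq[m]$, are linearly independent over $\R$. Indeed, a relation has the form $v+v'f_m=0$, where $v$ and $v'$ are combinations of products of $f_1,\dots,f_{m-1}$. The display above forces $v'=0$, and then $v=0$.

Now let $D$ bound the degrees of $P_1$ and $P_2$. Multiply all $2^m$ products by the nowhere vanishing function $\prod_{l=1}^mP_2(t,p(t),q(g_l))$. By \eqref{eq:fe}, each becomes a polynomial of degree at most $Dm$ in the $r+1$ functions $t,p_1,\dots,p_r$. Therefore $2^m\le(Dm+1)^{r+1}$, which is false for large $m$.
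\end{proof}

\section{Analyzing Programs with Small Error}\label{app:approx}
We prove Theorem~\ref{thm:approx}. The real field with the exponential function is o-minimal \cite{Wilkie}. We use two standard consequences \cite{vdD}. First, a definable set has a null boundary. Second, for a definable family of functions of one variable there is a number $K$ such that, after removing at most $K$ points, each member is $C^2$ and either convex or concave on every remaining interval.

Shrink $O$ to a bounded box whose closure lies in $\Reg$, and let $\Gamma$ consist of the $M$ irrational pairs. If the theorem fails, there are trees of depth at most some $T<M/(2\log_2(M+1))$ whose outputs $f_\nu$ for the first column converge uniformly to $G^1$ on $O$. Up to the values of the constants, there are only finitely many such trees. Passing to a subsequence, we may assume that they differ only in their constants. The maps $f_\nu$ then belong to one definable family.

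Each leaf gives a circuit with at most $2T$ wires, and $(M+1)^{2T}<2^M$. Apply Lemma~\ref{lem:lin}, charging every wire, including those that enter affine gates. This gives a nonzero polynomial, multilinear in $z$, that does not depend on the constants. Let $P$ be the product of these polynomials over all leaves. For each $\nu$, almost every input has a neighborhood that is sent to a single leaf. Hence
\begin{equation}\label{eq:approx}
P\big(\xi,z_\Gamma[f_\nu](\xi)\big)=0\qquad\text{for almost every }\xi\in O .
\end{equation}

Next we show that the partial derivatives of $f_\nu$ converge in measure to those of $G^1$. Fix an output coordinate and an input coordinate. On every segment of $O$ in this input direction, the output is convex or concave between at most $K$ cut points, where $K$ depends on neither $\nu$ nor the segment. At distance more than $\delta$ from the cut points and the endpoints, its derivative lies between its forward and backward difference quotients of step $\delta$. The excluded inputs have measure $O((K+1)\delta)$. As $\nu\to\infty$, both quotients converge uniformly to those of $G^1$. As $\delta\to0$, the latter converge almost everywhere to the derivative of $G^1$. This proves convergence in measure.

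Along a subsequence, the derivatives converge almost everywhere. By \eqref{eq:extract} and \eqref{eq:approx}, the continuous function $P(\xi,\phi_\Gamma(\xi))$ vanishes almost everywhere on $O$, and hence everywhere on $O$. The relatively closed zero sets of its finitely many factors cover $O$, so one of them contains an open set. This contradicts Theorem~\ref{thm:ind}(a). \qed

\end{document}
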